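# The Optimal Inconsistency of Online PCA Is Logarithmic in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online algorithm for principal component analysis (PCA) should capture most of the variance while changing its $k$ components little. Hara and Yoshida (2026) showed that, if the final optimal variance is known and an $\varepsilon$ fraction of it may be lost at each step, the total squared change can be kept to $O(k/\varepsilon)$. We determine how far this bound can be improved. For dimension $p\ge 2k$ and $\varepsilon\le 1/60$, every online algorithm, even a randomized one, incurs $\Omega(\log(2k)/\varepsilon)$, and a deterministic algorithm attains this rate on every stream. We also obtain matching bounds for maintaining a $(1-\varepsilon)$-approximation at every step, when the optimal variance may grow by a factor of at least $(k/\varepsilon)^4$. Our algorithm serves to prove tightness: its constants are large, and we do not bound its running time.

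## 1 INTRODUCTION

Principal components are often used as coordinates for plots or as features for other models. When data keep arriving, every change in the components is passed on to these uses. We ask how much change accuracy actually forces.

We use the model of Hara and Yoshida (2026). Arbitrary vectors $\boldsymbol v^{(1)},\dots,\boldsymbol v^{(n)}\in\mathbb R^p$ arrive one at a time. Let $C^{(t)}=\sum_{i\le t}\boldsymbol v^{(i)}\boldsymbol v^{(i)\top}$, and let $\mathrm{OPT}^{(t)}$ be the sum of its $k$ largest eigenvalues. At step $t$ the algorithm outputs $W^{(t)}\in\mathbb R^{p\times k}$ with orthonormal columns. Its *loss* is $\mathrm{OPT}^{(t)}-\operatorname{tr}(W^{(t)\top}C^{(t)}W^{(t)})$, and its *inconsistency* is
$$\sum_{t=2}^n\|W^{(t)}-W^{(t-1)}\|_F^2 .$$
We consider two requirements.

- **(A)** The loss is at most $\varepsilon\,\mathrm{OPT}^{(n)}$ at every step, and $\mathrm{OPT}^{(n)}$ is announced in advance.
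- **(M)** The loss is at most $\varepsilon\,\mathrm{OPT}^{(t)}$ at every step $t$. Here we assume $\boldsymbol v^{(1)}\neq \boldsymbol 0$ and $\mathrm{OPT}^{(n)}/\mathrm{OPT}^{(1)}\le\kappa$.

Their algorithm ConsistentPCA meets (A) with inconsistency $O(k/\varepsilon)$, and they ask for lower bounds on this trade-off. We show that the correct dependence on $k$ is logarithmic. For $p\ge2k$ and $\varepsilon\le1/60$, the optimal worst-case inconsistency is as follows, with or without randomization.

| Requirement | Optimal inconsistency |
|---|---|
| (A) | $\Theta(\varepsilon^{-1}\log(2k))$ |
| (M), for $\kappa\ge(k/\varepsilon)^4$ | $\Theta(\varepsilon^{-1}\log(2k)\log\kappa)$ |

Because changes are squared, a unit move spread over $j$ steps costs only $1/j$. Our hard stream reveals a direction of weight $1/j$ when $j$ steps remain before a deadline, which produces a harmonic sum. The matching algorithm moves at $O(\log(2k))$ speeds simultaneously.

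**Related work** Consistency was studied for clustering by Lattanzi and Vassilvitskii (2017). For PCA, Theorem 3.3 of Hara and Yoshida (2026) states an $\Omega(1/\varepsilon)$ bound for $k=1$ and $p=2$. On the stream used in its proof, the constant output $(1,0)^\top$ is always optimal, so that stream forces no movement. The statement is nevertheless true and follows from our Theorem 3.2.

Woodruff and Zhou (2026) measure squared changes of projections, which is equivalent up to a factor of two once bases are aligned. For integer entries bounded by $K$, they obtain loss $\varepsilon\operatorname{tr}C^{(t)}$ with inconsistency $O(k\varepsilon^{-1}\log(npK))$. Theorem 4.5 replaces $k$ by $\log(2k)$, even under the stronger requirement (M). Their lower bound concerns relative error in the residual variance, which we do not study.

Three ideas have earlier counterparts. Spreading work under a convex cost is the principle of speed scaling (Yao et al., 1995). Rebuilding geometrically sized levels in the background is standard for data structures (Overmars and van Leeuwen, 1981). Logarithmic effects of rank-one perturbations appear in Anderson (1967) and Nazarov and Peller (2009), and our proof of Lemma 2.2 uses a finite-dimensional form of Krein's spectral shift function.

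**Notations** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms. For symmetric $A$, $\lambda_i(A)$ is the $i$-th largest eigenvalue, $\|A\|_{F_k}=\sum_{i\le k}\lambda_i(A)$, and $A=A_+-A_-$ is the split into positive and negative parts. Let $\mathcal G$ be the set of rank-$k$ orthogonal projections. Its convex hull is $\mathcal F=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\}$. We put $E_A(X)=\|A\|_{F_k}-\operatorname{tr}(AX)$ and $P^{(t)}=W^{(t)}W^{(t)\top}$. Logarithms are natural, and asymptotic notation hides only absolute constants.

Appendix A contains the proofs.

## 2 MOVING BETWEEN SUBSPACES

Let $Q,T\in\mathcal G$ have principal angles $\theta_1,\dots,\theta_k\in[0,\pi/2]$. Then $d(Q,T)=\sum_i\theta_i$ is a rotation-invariant metric on $\mathcal G$ (Qiu et al., 2005). Since $\|Q-T\|_1=2\sum_i\sin\theta_i$ and $\|Q-T\|_F^2=2\sum_i\sin^2\theta_i$,
$$d(Q,T)\le\|Q-T\|_1\le2d(Q,T),\qquad \|Q-T\|_F^2\le2d(Q,T). \tag{1}$$
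Fix an orthonormal basis $W$ of the range of $Q$. By Procrustes alignment, the minimum of $\|W-W'\|_F^2$ over orthonormal bases $W'$ of the range of $T$ is $2\sum_i(1-\cos\theta_i)$. Hence
$$\tfrac12\|Q-T\|_F^2\le\min_{W'}\|W-W'\|_F^2\le\|Q-T\|_F^2, \tag{2}$$
and we may work with projections.

Let $P^*\in\mathcal G$ be optimal for $A$, and let $M=A-\mu I$ with $\lambda_{k+1}(A)\le\mu\le\lambda_k(A)$. Expanding the traces gives, for $P\in\mathcal G$,
$$E_A(P)=\operatorname{tr}(M_-P)+\operatorname{tr}(M_+(I-P))=\big\||M|^{1/2}(P-P^*)\big\|_F^2. \tag{3}$$

The direct rotation from $Q$ to $T$ (Davis and Kahan, 1970) turns mutually orthogonal planes by the angles $\theta_i$. For $\alpha\in[0,1]$, let $U_\alpha(Q,T)$ turn these planes by $\alpha\theta_i$. It moves $Q$ by distance $\alpha\,d(Q,T)$ and reduces the distance to $T$ by the same amount.

The algorithm needs three tools. The first rounds a fractional solution.

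**Lemma 2.1.** *For symmetric $A$, $X\in\mathcal F$ and $Q\in\mathcal G$, there is $Q'\in\mathcal G$ with $E_A(Q')\le E_A(X)$ and $d(Q,Q')\le3\|X-Q\|_1+2$.*

The second repairs any solution after an insertion. Its cost depends on the increase of the optimum and not on the length of the inserted vector.

**Lemma 2.2.** *Let $A'=A+\boldsymbol v\boldsymbol v^\top$, $\delta=\|A'\|_{F_k}-\|A\|_{F_k}$ and $0<\eta<\delta$. For every $Q\in\mathcal G$, there is $Q'\in\mathcal G$ with $E_{A'}(Q')\le E_A(Q)+\eta$ and $d(Q,Q')=O(\log(2\delta/\eta))$. For $\eta\ge\delta$, the loss bound holds with $Q'=Q$.*

The third shows that rotating toward a *nearest* good solution does limited harm to other solutions carried along.

**Lemma 2.3.** *Let $T$ be a point of $\{P\in\mathcal G:E_A(P)\le\ell\}$ nearest to $Q\in\mathcal G$. Put $r=d(Q,T)$ and $U=U_\alpha(Q,T)$.*

1. *We have $E_A(UQU^\top)\le E_A(Q)$.*
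2. *Suppose that $r>4$, $Y\in\mathcal G$, $d(Y,Q)\le r$ and $y\ge\max\{E_A(Y),E_A(Q),\ell\}$. Then $E_A(UYU^\top)\le y+360\alpha(y-\ell)$.*

## 3 LOWER BOUND

### 3.1 Construction

Let $p\ge2k$, $m=\lceil k/4\rceil$ and $H=\sum_{j=1}^m1/j=\Theta(\log(2k))$. Fix weights $0<w_1\le\dots\le w_N$, and put $\mu_1=0$ and $\mu_{i+1}=\mu_i+w_iH/m$.

Every input is a multiple of one of the first $2k$ coordinate vectors. Thus $C^{(t)}$ is diagonal, and each step increases one entry. During phase $i$, these $2k$ entries are at least $\mu_i$, and we call a coordinate *high* if its entry exceeds $\mu_i$. Phase $i=1,\dots,N$ has two parts.

1. For $j=m,m-1,\dots,1$, choose $x_j$ uniformly among those of the $2k$ coordinates that are not high, and add $w_i/j$ to its entry. The step with $j=1$ is the *deadline*.
2. Raise each of the $2k$ entries that is below $\mu_{i+1}$ to $\mu_{i+1}$, smallest first.

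The spectrum at each step is deterministic, so announcing $n$ and $\mathrm{OPT}^{(n)}$ reveals nothing about the random choices.

### 3.2 Theoretical Guarantees

An algorithm cannot predict $x_j$, and it has only $j$ steps in which to acquire it.

**Lemma 3.1.** *Throughout phase $i$, we have $\mathrm{OPT}^{(t)}\le5H\sum_{i'\le i}w_{i'}$. If an online algorithm has expected loss at most $w_iH/6$ at the deadline of a phase $i\ge2$, then its expected inconsistency in that phase is at least $H/72$.*

Constant and geometric weights give the two online lower bounds. A variant applies even when the whole stream is known in advance.

**Theorem 3.2.** *Let $k\ge1$, $p\ge2k$ and $0<\varepsilon\le1/60$.*

1. *Every randomized online algorithm whose expected loss satisfies (A) has expected inconsistency $\Omega(\varepsilon^{-1}\log(2k))$ on some stream.*
2. *If $\kappa\ge(k/\varepsilon)^4$, the same holds for (M) with the bound $\Omega(\varepsilon^{-1}\log(2k)\log\kappa)$.*
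3. *If $\varepsilon\le1/(72k)$ and $p\ge k/\varepsilon$, there is one stream on which every output sequence satisfying (A) has inconsistency $\Omega(\varepsilon^{-1}\log(2k))$.*

ConsistentPCA outputs a top-$k$ eigenspace of $C^{(t)}+\lambda P^{(t-1)}$. The next example shows that tuning $\lambda$ does not suffice to reach the lower bound.

**Proposition 3.3.** *Let $p=2k$ and $\varepsilon\le1/4$. Suppose that ConsistentPCA breaks ties in favor of its previous output, and otherwise in favor of the lexicographically first coordinate subspace. There is a stream on which, for every fixed $\lambda>0$, it violates (A) or has inconsistency $\Omega(k/\varepsilon)$.*

## 4 MATCHING UPPER BOUND

### 4.1 Algorithm

The algorithm receives, online, a nondecreasing sequence of scales $\lambda^{(t)}>0$. At step $t$ we write $\mathrm{err}(P)=E_{C^{(t)}}(P)/\lambda^{(t)}$.

We first fix the constants. Let $\Lambda=e^{30000}$. Let $\beta$ be the reciprocal of a positive integer, with $(e^{1442\beta}-1)\Lambda\le1/2$, and let $S=20/\beta$. Finally, let $J$ be a sufficiently large integer and $R=16^J$. All of these are absolute constants. Put
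$$L=\max\{2,\lceil\log_{R^4}k\rceil\},\qquad \rho_a=R^{4a+5}.$$

There are levels $a=1,\dots,L$. Level $a<L$ stores a *base* $Q_a\in\mathcal G$, a *target* $T_a\in\mathcal G$, and *budgets* $q_a,\ell_a$ that bound their respective errors. Level $L$ stores an exact optimum $Q_L$ and has $q_L=\ell_L=0$. We write $r_a=d(Q_a,T_a)$ and $D_a=d(Q_{a-1},Q_a)$.

Each level rotates its base toward its target and carries the lower levels along. Higher levels travel farther and complete a smaller fraction of the trip per step. Being carried increases the error of the lower levels, so each level is periodically sent back toward the base above it.

To schedule this, each level has a clock, and its time is divided into *beats*. A *stage* consists of $J$ beats, and a *cycle* consists of $S$ stages. To *initialize* means to set all bases and targets to one optimum, set all budgets and clocks to zero, and start a new cycle at every level.

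**Algorithm 1: Multiscale PCA**

Initialize with $C^{(0)}=0$. At each step $t$, do the following.

1. **Set rates.** Put
$$u=\frac{\mathrm{OPT}^{(t)}-\mathrm{OPT}^{(t-1)}}{\lambda^{(t)}},\qquad \alpha_a=\min\{u^{3/4}R^{-a},\,u^{1/4}R^{-3a}\}.$$
Let $b$ be the least positive integer with $u\le R^{4b}$. If $b>L$, initialize with $C^{(t)}$ and go to line 6. Otherwise, discard the levels below $b$ and add $\alpha_a$ to the clock of each level $a\ge b$.

2. **Repair.** Set $Q_L$ to an optimum. For $b\le a<L$, apply Lemma 2.2 to $Q_a$ and $T_a$ with $\eta=\lambda^{(t)}\alpha_{a+1}$, and add $\alpha_{a+1}+\dots+\alpha_L$ to $q_a$ and $\ell_a$.

3. **Pull.** For $a=b,\dots,L-1$, replace $T_a$ by a point of $\{P\in\mathcal G:\mathrm{err}(P)\le\ell_a\}$ nearest to $Q_a$. Then:
   - If $a=1$, rotate $Q_1$ toward $T_1$ by distance $\min\{r_1,R^5\rho_1\alpha_1\}$.
   - If $a\ge2$, test whether $r_a>4$ and all bases and targets of lower levels lie within distance $r_a$ of $Q_a$. If so, apply $U_{\alpha_a}(Q_a,T_a)$ to these points and to $Q_a$, and replace every budget $y$ of a lower level by $y+360\alpha_a(y-\ell_a)$.

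4. **Recreate.** Start a new cycle at each level $a<b$, with $Q_a=T_a=Q_b$, $q_a=\ell_a=q_b$ and clock zero.

5. **Close beats.** Start at $a=b$. If the clock of level $a$ is below $\beta$, go to line 6. Otherwise reset the clock, end the beat, and perform in order:
   - *Rebase.* If $1<a<L$ and a stage ends, set $(Q_a,q_a)\leftarrow(Q_{a-1},q_{a-1})$.
   - *Finish.* If $a<L$ and a cycle ends, set $(Q_a,q_a)\leftarrow(T_a,\ell_a)$.
   - *Redirect.* If $a>1$, set $T_{a-1}\leftarrow Q_a$ and $\ell_{a-1}\leftarrow\max\{q_a,\ell_{a-1}-1\}$.

   If level $a$ performed a finish, repeat this line for level $a+1$.

6. **Output** the orthonormal basis of the range of $Q_1$ nearest to $W^{(t-1)}$, or any such basis if $t=1$.

### 4.2 Theoretical Guarantees

The rates satisfy
$$R\alpha_{a+1}\le\alpha_a\le R^3\alpha_{a+1},\qquad \alpha_a\le R^{-2}\ \ (a\ge b),\qquad \sum_aR^{2a}\alpha_a\le4\sqrt u. \tag{4}$$
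The last inequality holds because $R^{2a}\alpha_a=\sqrt u\min\{u^{1/4}R^a,u^{-1/4}R^{-a}\}$ for $u>0$.

A beat may have to wait for the level below, but the wait is short.

**Lemma 4.1.** *The clock of a level advances by at most $2\beta$ in a beat, and hence by at most $40J$ in a cycle.*

Each level adds only a constant to the error.

**Lemma 4.2.** *After every step, $\mathrm{err}(Q_1)\le\Lambda L$.*

Next, we bound the distances within the hierarchy.

**Lemma 4.3.** *For $2\le a\le L$, we have $\max\{D_a,r_{a-1}\}\le2R^{1/4}\rho_a$ whenever these quantities are defined. A finish moves $Q_a$ by at most $\rho_a$ if $a\ge2$, and does not move it if $a=1$.*

This bounds the movement in each individual step.

**Lemma 4.4.** *For every $t\ge2$, we have $\|W^{(t)}-W^{(t-1)}\|_F^2=O\big((\mathrm{OPT}^{(t)}-\mathrm{OPT}^{(t-1)})/\lambda^{(t)}\big)$.*

Choosing the scales now shows that Theorem 3.2 is tight.

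**Theorem 4.5.** *For all $p>k\ge1$ and $\varepsilon\in(0,1)$, a deterministic online algorithm meets (A) with inconsistency $O(\varepsilon^{-1}\log(2k))$. Without any advance information, a deterministic online algorithm meets (M) with inconsistency $O(\varepsilon^{-1}\log(2k)\log\kappa)$.*

## 5 CONCLUSIONS

For $p\ge2k$ and $\varepsilon\le1/60$, the factor $k$ in the inconsistency bound of Hara and Yoshida can be reduced to $\log(2k)$ and no further. It remains open whether a practical algorithm attains this rate. It would also be interesting to determine how much knowing the stream in advance helps when $\varepsilon\gg1/k$.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

Work in an eigenbasis of $X$, with eigenvalues $\xi_1\ge\dots\ge\xi_p$. Let $\nu=\sum_{i>k}\xi_i$, and let $X_0$ project onto the first $k$ basis vectors. Then
$$\|X-X_0\|_1=2\nu\le2(k-\operatorname{tr}(QX))=\operatorname{tr}((2Q-I)(Q-X))\le\|X-Q\|_1 .$$
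The polytope $\{\boldsymbol z\in[0,1]^p:\sum_iz_i=k,\ \sum_{i>k}z_i\le\lceil\nu\rceil\}$ contains $\boldsymbol\xi$. It is integral, because its constraints are integer bounds on sums over a laminar family. Hence some vertex gives a diagonal $Q'\in\mathcal G$ with $E_A(Q')\le E_A(X)$ and $\|Q'-X_0\|_1\le2\nu+2$. The triangle inequality and (1) complete the proof. ∎

### A.2 Proof of Lemma 2.2

For symmetric $M$, write $M'=M+\boldsymbol v\boldsymbol v^\top$ and $\gamma(M)=\operatorname{tr}M'_+-\operatorname{tr}M_+$. Fix $s>0$ and let $\chi(x)=x_+/(s+x_+)$.

**Step 1.** With $\gamma=\gamma(M)$, we show that
$$\|\chi(M')-\chi(M)\|_1=O(\log(2+\gamma/s)). \tag{5}$$
Let $\Pi,\Pi'$ project onto the positive eigenspaces of $M,M'$. Since $M_+\preceq\Pi M'_+\Pi$, we have $\operatorname{tr}(M'_+(I-\Pi))\le\gamma$. Since also $M'_+(I-\Pi')=0$,
$$\operatorname{tr}(M_+(I-\Pi'))\le\|(M'_+)^{1/2}\Pi(I-\Pi')\|_F^2=\|(M'_+)^{1/2}(I-\Pi)(I-\Pi')\|_F^2\le\gamma .$$
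Now decompose
$$\chi(M')-\chi(M)=\Pi'(\chi(M')-\chi(M))\Pi+\chi(M')(I-\Pi)-(I-\Pi')\chi(M).$$
The first term has operator norm at most $1$. It equals $s(s+M'_+)^{-1}\Pi'\boldsymbol v\boldsymbol v^\top\Pi(s+M_+)^{-1}$, so its trace norm is also at most $1$.

For the second term, take $h=2^is$ with $i\in\mathbb Z$. Let $\Pi'_h$ be the spectral projection of $M'$ for $(h/2,h]$, and let $V=\Pi'_h(I-\Pi)$. The first trace bound above gives $\|V\|\le\min\{1,\sqrt{2\gamma/h}\}$. Moreover, $M'V+VM_-=\Pi'_h\boldsymbol v\boldsymbol v^\top(I-\Pi)$ has rank at most one, and
$$V=(M'V+VM_-)(h+M_-)^{-1}+(h-M')V(h+M_-)^{-1}.$$
These two summands have trace norms at most $2\|V\|$ and $\|V\|_1/2$. Thus $\|V\|_1\le4\|V\|$, and
$$\|\chi(M')(I-\Pi)\|_1\le4\sum_h\min\{1,h/s\}\min\{1,\sqrt{2\gamma/h}\}=O(\log(2+\gamma/s)).$$
Exchanging $M$ and $M'$ and using the second trace bound handles the third term. This proves (5).

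**Step 2.** We show that, for an absolute constant $c$ and every symmetric $Z$ with $\|Z\|\le s$,
$$\|A'+Z\|_{F_k}-\|A+Z\|_{F_k}\ge\delta-cs\log(2+\delta/s). \tag{6}$$
By interlacing, the intervals $[\lambda_i(M),\lambda_i(M')]$ have disjoint interiors. Let $\mathcal I(M)$ be their union. Its length above $0$ is $\gamma(M)$, and its length above $\lambda_k(M)$ is $\|M'\|_{F_k}-\|M\|_{F_k}$.

For $\tau\in[0,1]$, put $M_\tau=A+\tau Z-(\lambda_k(A)+s)I$ and $\gamma_\tau=\gamma(M_\tau)$. Then $\delta-s\le\gamma_0\le\delta$. Since $\lambda_k(M_1)\le0$, the left side of (6) is at least $\gamma_1$.

Let $f$ be an antiderivative of $\chi$, and put
$$\Phi(\tau)=\operatorname{tr}f(M'_\tau)-\operatorname{tr}f(M_\tau)=\int_{\mathcal I(M_\tau)}\chi .$$
Because $1-\chi$ is decreasing, $0\le\gamma_\tau-\Phi(\tau)\le s\log(1+\gamma_\tau/s)$. By (5),
$$\left|\frac{d\Phi}{d\tau}\right|=|\operatorname{tr}(Z(\chi(M'_\tau)-\chi(M_\tau)))|=O(s\log(2+\gamma_\tau/s)).$$
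Let $\tau_0$ be the largest $\tau$ with $\gamma_\tau\ge\gamma_0$. If $\tau_0=1$, then (6) follows. Otherwise $\gamma_\tau\le\delta$ on $[\tau_0,1]$, and so $\gamma_1\ge\Phi(1)\ge\gamma_0-O(s\log(2+\delta/s))$. This proves (6).

**Step 3.** By the minimax theorem, (6), and $\|A+Z\|_{F_k}\ge\operatorname{tr}((A+Z)Q)$,
$$\begin{aligned}\min_{X\in\mathcal F}\big(E_{A'}(X)+s\|X-Q\|_1\big)&=\max_{\|Z\|\le s}\big(\|A'\|_{F_k}-\|A'+Z\|_{F_k}+\operatorname{tr}(ZQ)\big)\\&\le E_A(Q)+cs\log(2+\delta/s).\end{aligned}$$
Set $\sigma=c\log(2+c\delta/\eta)$. Lagrange duality gives
$$\min\{E_{A'}(X):X\in\mathcal F,\ \|X-Q\|_1\le\sigma\}\le E_A(Q)+\sup_{s>0}s\big(c\log(2+\delta/s)-\sigma\big).$$
The expression under the supremum is nonpositive for $s\ge\eta/c$. For smaller $s$ it is at most $cs\log(\eta/(cs))\le\eta$. Applying Lemma 2.1 to a minimizer gives $Q'$.

Finally, $E_{A'}(Q)\le E_A(Q)+\delta$, which settles the case $\eta\ge\delta$. ∎

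### A.3 Proof of Lemma 2.3

**Part 1.** Consider a plane of the rotation with $\theta_i>0$. Let $f_i(\phi)$ be the Rayleigh quotient of $A$ at the $i$-th principal vector of $Q$ after it is turned by $\phi$ in this plane. The captured variance is additive over the planes.

Since $T$ is nearest, $f_i(\phi)<f_i(\theta_i)$ whenever $|\phi|<\theta_i$. The function $f_i$ is a sinusoid, so it is symmetric about each critical point. A critical point $\psi\in(0,\theta_i)$ would give $f_i(2\psi-\theta_i)=f_i(\theta_i)$, a contradiction. Hence $f_i$ increases on $[0,\theta_i]$.

**Part 2.** Assume $\alpha>0$ and write $Y'=UYU^\top$. On the $i$-th plane, $(Q-T)^2$ equals $\sin^2\theta_i$ times the identity. Therefore $(U-I)(U-I)^\top\preceq4\alpha^2(Q-T)^2$.

Let $B$ be *any* symmetric matrix and $M=B-\lambda_k(B)I$. By (3),
$$E_B(Y')=\|M_-^{1/2}UY\|_F^2+\|M_+^{1/2}U(I-Y)\|_F^2 .$$
The triangle inequality and both forms of (3) give
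$$\sqrt{E_B(Y')}-\sqrt{E_B(Y)}\le\big\||M|^{1/2}(U-I)\big\|_F\le2\alpha\big\||M|^{1/2}(Q-T)\big\|_F\le2\alpha\Big(\sqrt{E_B(Q)}+\sqrt{E_B(T)}\Big).$$
Rearranging and squaring yields $E_B(Y')\le E_B(Y)+10\alpha(E_B(Y)+E_B(Q)+E_B(T))$. Thus
$$X=\frac{Y+Q+T}{3}-\frac{Y'-Y}{30\alpha}$$
satisfies $E_B(X)\ge0$ for all $B$. By the separation theorem, $X\in\mathcal F$.

We have $\|Y'-Y\|_1\le2\|U-I\|_1\le4\alpha r$, so $\|X-Q\|_1\le2r$ by (1). Apply Lemma 2.1 to $X^\circ=(11Q+X)/12$. It gives a projection at distance at most $r/2+2<r$ from $Q$, with loss at most $E_A(X^\circ)$. As $T$ is nearest, $E_A(X^\circ)>\ell$. Consequently,
$$y-12(y-\ell)<E_A(X)\le y-\frac{E_A(Y')-E_A(Y)}{30\alpha},$$
and the claim follows. ∎

### A.4 Proof of Lemma 3.1

The first part of phase $i$ raises the optimum by at most $w_iH$. The second raises it by at most $kw_iH/m\le4w_iH$. This gives the first claim.

An entry set to $\mu_{i'}+w_{i'}/j$ in phase $i'$ exceeds $\mu_i$ only if $i-i'<m/(jH)$, because the weights are nondecreasing. The number of high coordinates is therefore always less than $\sum_j(1+m/(jH))=2m$. Hence it is at most $2m-1\le k$. Just before a random choice it is at most $2m-2\le k/2$, so the choice is among at least $3k/2$ coordinates.

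Let $t$ be the deadline of phase $i$. The coordinate $x_j$ is chosen at step $t-j+1$, and $P^{(t-j)}$ has trace $k$. Thus $\mathbb E\,P^{(t-j)}_{x_jx_j}\le2/3$. By (3) with $\mu=\mu_i$, the loss at step $t$ is at least $w_i\sum_j(1-P^{(t)}_{x_jx_j})/j$. Writing $\Delta_j=P^{(t)}_{x_jx_j}-P^{(t-j)}_{x_jx_j}$, we obtain
$$\mathbb E\sum_j\frac{\Delta_j}{j}\ge\frac{5H}{6}-\frac{2H}{3}=\frac H6 .$$
The coordinates $x_1,\dots,x_m$ are distinct. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{\tau=t-m+1}^{t}\|P^{(\tau)}-P^{(\tau-1)}\|_F^2\ge\sum_j\frac{\Delta_j^2}{j}\ge\frac1H\Big(\sum_j\frac{\Delta_j}{j}\Big)^2 .$$
By Jensen's inequality, the expectation is at least $H/36$. Now apply (2). ∎

### A.5 Proof of Theorem 3.2

In parts 1 and 2, it suffices to bound the expectation over the random stream.

**Part 1.** Take $w_i=1$ and $N=\lfloor1/(30\varepsilon)\rfloor\ge2$. Then $\varepsilon\,\mathrm{OPT}^{(n)}\le H/6$. Lemma 3.1 gives expected inconsistency at least $(N-1)H/72$.

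**Part 2.** Take $w_i=(1+60\varepsilon)^{i-1}$. Then $\sum_{i'\le i}w_{i'}\le w_i/(30\varepsilon)$, so $\varepsilon\,\mathrm{OPT}^{(t)}\le w_iH/6$ in phase $i$. Choose the largest $N$ with $w_N\le\sqrt\kappa$. Since $\mathrm{OPT}^{(1)}=1/m$,
$$\mathrm{OPT}^{(n)}/\mathrm{OPT}^{(1)}\le k^2\sqrt\kappa/\varepsilon\le\kappa .$$
Also $N-1=\Omega(\varepsilon^{-1}\log\kappa)$, and Lemma 3.1 applies to these $N-1$ phases.

**Part 3.** Take $w_i=1$ and $N=\lfloor1/(36\varepsilon)\rfloor\ge2k$, and modify the stream as follows. First raise the $2k$ entries to $\mu_1=H$. In phase $i$, let each $x_j$ be a previously unused coordinate, and raise its entry from $0$ to $\mu_i+1/j$ in one step. This uses $2k+Nm\le k/\varepsilon$ coordinates.

Such a step raises the optimum by at most $1/j$. Hence $\mathrm{OPT}^{(n)}\le kH+5NH\le6NH$, and (A) allows loss at most $H/6$.

The bound on the number of high coordinates is unchanged. By (3), the loss just before $x_j$ arrives is at least $\mu_iP^{(t-j)}_{x_jx_j}$, so $P^{(t-j)}_{x_jx_j}\le1/6$. This replaces the only use of randomness in Section A.4, and we again obtain $(N-1)H/72$. ∎

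### A.6 Proof of Proposition 3.3

Split the coordinates into the first $k$ and the last $k$. In round 1, add $1$ to each entry of the first block. In each of the rounds $2,\dots,N=\lfloor1/(2\varepsilon)\rfloor$, add $2$ to each entry of the block that is behind. After round $i$, the leading block has entries $i$ and the other has entries $i-1$. Thus $\varepsilon\,\mathrm{OPT}^{(n)}\le k/2$.

If $\lambda\ge1$, the algorithm keeps the first block and has loss $k$ after round 2. If $\lambda<1$, it holds the leading block at the end of every round. All its outputs are coordinate subspaces, so each of the $2k$ diagonal entries of $P^{(t)}$ jumps by $1$ in every round after the first. By (2), the inconsistency is at least $k(N-1)$. ∎

### A.7 Proof of Lemma 4.1

We use induction on the level. By (4), a beat of level 1 lasts at most $\beta+R^{-2}$.

Once the clock of a level $a\ge2$ reaches $\beta$, its beat ends as soon as level $a-1$ finishes or is discarded. Until that step, level $a-1$ stays in one cycle, so its clock advances by at most $40J$. By (4), the beat lasts at most $\beta+2R^{-2}+40J/R\le2\beta$. ∎

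### A.8 Proof of Lemma 4.2

Every operation preserves
$$\mathrm{err}(Q_a)\le q_a,\qquad \mathrm{err}(T_a)\le\ell_a,\qquad q_{a+1}\le\ell_a\le q_a$$
on the existing levels. For repairs, this follows from Lemma 2.2 and the monotonicity of $\lambda^{(t)}$. For pulls, it follows from Lemma 2.3. For line 5, note that $q_{a-1}=\ell_{a-1}$ when level $a$ closes a beat, because level $a-1$ has just finished or been recreated. In particular, a level is redirected only between its cycles.

Put $g_a=q_a-\ell_a$ and $h_a=\ell_{a-1}-q_a$. These nonnegative gaps change as follows.

- A repair adds $\alpha_a$ to $h_a$, and a pull at a level $a'\ge a$ multiplies $g_a+h_a$ by $1+360\alpha_{a'}$. By (4) and Lemma 4.1, these operations multiply $1+g_a+h_a$ by at most $e^{1442\beta}$ per beat.
- Among these operations, only pulls at levels $a'>a$ change $g_a$. They do not decrease it, and they multiply it by at most $e^{28800J/R}\le2$ per cycle.
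- A rebase at level $a$ transfers $h_a$ to $g_a$, and a finish transfers $g_a$ to $h_a$.
- A redirect by level $a$ transfers $\min\{1,h_a\}$ from $h_a$ to $g_{a-1}$.
- Recreating level $a-1$ sets $h_a=0$.

Thus every cycle starts with $g_a\le1$, and $g_1\le2$ always. By the choice of $\beta$, a beat that starts with $g_a+h_a\le\Lambda-1$ increases each of $g_a+h_a$ and $h_a$ by at most $1/2$ before it closes.

Let $1<a<L$ and $\Gamma=4e^{1442\beta S}=4e^{28840}\le\Lambda-3$. We show inductively that every cycle starts with $h_a\le\Gamma$ and has $g_a+h_a\le\Lambda$ throughout.

Before the first rebase, $g_a\le2$. From the start of one beat to the start of the next, $h_a$ falls by at least $1/2$ or reaches zero. Since $J>2\Lambda$, the last beat of the first stage starts with $h_a=0$. All later beats of the cycle also start with $h_a=0$, as long as $g_a\le\Lambda-1$.

A beat ending in a rebase therefore multiplies $1+g_a$ by at most $e^{1442\beta}$. The other beats together multiply it by at most $2$. There are $S$ rebases, so $1+g_a\le\Gamma$ throughout the cycle. The finish leaves $h_a\le\Gamma$, which completes the induction.

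At level $L$, we have $g_L=0$ and $h_L\le1/2$. Hence
$$\mathrm{err}(Q_1)\le q_1=g_1+\sum_{a=2}^L(g_a+h_a)\le\Lambda L .\qquad∎$$

### A.9 Proof of Lemma 4.3

We use induction over the operations of the algorithm, so the claimed bounds may be assumed at all earlier times. The distance bound for $a=L$ is immediate, since every distance is at most $\pi k/2\le\rho_L$.

**Repairs.** Put $z=uR^{4a+4}$. If $z\le1$, then $\alpha_{a+1}\ge u$ and the repair at level $a$ moves nothing. Otherwise $u/\alpha_{a+1}=z^{3/4}$ and $z^{1/4}=R^{4a+4}\alpha_{a+1}$. Each repaired point then moves by $O(\log2z)=O(z^{1/4})$. By (4), for large $R$ this is at most
$$\rho_a\alpha_a/R. \tag{7}$$

**One cycle.** Define the *disturbance* of a cycle of level $a$ as the total distance moved by $Q_a$ and $T_a$ in repairs and rebases. By (7), Lemma 4.1 and the induction hypothesis, it is at most
$$80J\rho_a/R+2SR^{1/4}\rho_a\le R^{1/3}\rho_a .$$
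Within the cycle, only the disturbance can increase $r_a$. The level's own pulls and its finish decrease $r_a$ by exactly the distance they move $Q_a$.

Hence, if the cycle starts with $r_a=r$, then $r_a\le r+R^{1/3}\rho_a$ throughout. Apart from rotations applied by higher levels, $Q_a$ travels at most $r+2R^{1/3}\rho_a$.

**One beat.** Let $1<a<L$, and consider a beat of level $a$ that starts with $D_a=D$. Pulls at levels $a$ and above preserve $D_a$ and $r_{a-1}$.

The first cycle of level $a-1$ in this beat starts with $r_{a-1}=D$, and later ones start with $r_{a-1}=0$. A complete cycle takes clock time at least $20J$, so by (4) there are at most $R^3$ of them. Thus, throughout the beat,
$$\max\{D_a,r_{a-1}\}\le2D+2R^{3}R^{1/3}\rho_{a-1}+2\beta\rho_a/R\le2D+3R^{-2/3}\rho_a .$$
If level $a-1$ is recreated during the beat, we apply the same estimate from the latest recreation, where both distances are zero.

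**One stage.** Iterate this over $J$ beats and use $2^J=R^{1/4}$. In a stage that starts with $D_a=D$,
$$\max\{D_a,r_{a-1}\}\le R^{1/4}\big(D+3R^{-2/3}\rho_a\big)\le R^{1/4}D+R^{-1/3}\rho_a. \tag{8}$$
The first stage of a cycle has $D\le\rho_a$, by the bound on the preceding finish, or $D=0$ if the level is new. Every later stage follows a rebase and has $D=0$. This proves the distance bound.

**Finishes for $a\ge2$.** After the first stage, (8) shows that every base and target of a lower level is within distance
$$2R^{-1/3}\rho_a+\sum_{a'<a}4R^{1/4}\rho_{a'}\le\rho_a/4$$
of $Q_a$. The pull is therefore performed whenever $r_a\ge\rho_a/4$, and it multiplies $r_a$ by $1-\alpha_a$. The disturbance after the first stage is at most $80J\rho_a/R+SR^{-1/3}\rho_a\le\rho_a/4$.

At the end of the first stage, $r_a\le2R^{1/4}\rho_{a+1}\le R^5\rho_a$. The remaining stages take clock time at least $\beta J(S-1)\ge19J$, and $e^{-19J}\le R^{-6}$. Consider the last skipped pull in these stages, or the end of the first stage if none is skipped. We find that, just before the finish,
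$$r_a\le\max\{\rho_a/4,\ \rho_a/R\}+\rho_a/4\le\rho_a .$$

**Finishes for $a=1$.** By (7), each step replaces $r_1$ by at most $(r_1-R^5\rho_1\alpha_1/2)_+$. A cycle starts with $r_1\le R^5\rho_1$ and takes clock time at least $20J$. Hence $r_1=0$ at the finish. ∎

### A.10 Proof of Lemma 4.4

By (2), it suffices to show that $\|P^{(t)}-P^{(t-1)}\|_F=O(\sqrt u)$. Recall that $R$ is an absolute constant. If $b\ge L$, then $u>R^{4L-4}\ge k/R^4$, and the trivial bound $\sqrt{2k}$ suffices. Assume now that $b<L$.

The rotation $U$ of a level $a\ge2$ moves any projection by at most
$$2\|U-I\|_F\le2\alpha_a\sqrt{\pi r_a}=O(R^{2a}\alpha_a)$$
in Frobenius norm, by Lemma 4.3. By (4), these rotations together contribute $O(\sqrt u)$.

If $b=1$, the other moves of $Q_1$ are its repair, its own pull and possibly a finish. The first two have length $O(\alpha_1)=O(\sqrt u)$, and the finish has length zero.

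If $b>1$, then $\rho_b=O(u)$, and the new output is $Q_b$ as it stands after line 3. By Lemma 4.3 and (7), the old output is within distance $O(\rho_b)$ of the repaired $Q_b$. By (1), their Frobenius distance is $O(\sqrt u)$. Adding the rotations proves the claim. ∎

### A.11 Proof of Theorem 4.5

We have $L=O(\log(2k))$. For (A), take $\lambda^{(t)}=\varepsilon\,\mathrm{OPT}^{(n)}/(\Lambda L)$, the case $\mathrm{OPT}^{(n)}=0$ being trivial. Lemma 4.2 gives (A), and the bounds of Lemma 4.4 telescope to $O(L/\varepsilon)$.

For (M), take the nondecreasing scales $\lambda^{(t)}=\varepsilon\,\mathrm{OPT}^{(t)}/(\Lambda L)$. Lemma 4.2 gives (M). By Lemma 4.4 and the inequality $1-1/x\le\log x$, the inconsistency is at most
$$O\Big(\frac L\varepsilon\Big)\sum_{t=2}^n\Big(1-\frac{\mathrm{OPT}^{(t-1)}}{\mathrm{OPT}^{(t)}}\Big)=O\Big(\frac{L\log\kappa}{\varepsilon}\Big).\qquad∎$$
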